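# Optimal treatment regimes under errors without moments

Claude

*Autonomous unpublished manuscript*

*Abstract:* Robust regression recovers the optimal treatment rule under Cauchy errors when there is one decision and the contrast model is correct. With two decisions it can select the wrong treatment. We solve the multi-stage problem for an additive independent error whose law is unknown, possibly asymmetric, and without any moment. A transformation of the outcome, computed from its empirical characteristic function, restores A-learning and value search without changing their targets. We determine the minimax regret and estimation error for every tail envelope of the error. When the rest of the outcome has exponential tails, the role of the error variance is played by the second moment truncated at $\log n$, so that Cauchy errors give the rate $\sqrt{\log n/n}$. Wald inference remains valid. For power-law errors we also find the exact minimax constant and attain it without knowing the error law. For the treatment effect in a balanced trial with standard Cauchy errors, the minimax mean squared error is $\{4/\pi+o(1)\}\log n/n$.

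*Key words and phrases:* A-learning; Characteristic function; Dynamic treatment regimes; Heavy tails; Minimax risk; Robust regression.

## 1 Introduction

A treatment that helps one patient may harm another, and for a chronic disease the choice has to be made repeatedly. A treatment regime makes each choice from the patient's history. The standard tools for learning an optimal regime are Q-learning, A-learning (Murphy, 2003; Robins, 2004) and value search (Zhang et al., 2013; Kitagawa and Tetenov, 2018). All of them average the outcome, and they fail when the errors are Cauchy.

Xiao, Zhang and Lu (2016) replaced the squared loss in the A-learning criterion of Lu, Zhang and Zeng (2013) by the pinball, Huber or $\epsilon$-insensitive loss. Their estimator is consistent under a misspecified baseline and errors without a mean. It requires a single decision, a correct contrast model, and an error independent of treatment given the covariates. They left the multi-stage problem open.

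A small example shows the obstacle. Let $Y=X_2+\epsilon$, where $\epsilon$ is an independent Cauchy error and $X_2$ is measured between two randomized treatments $A_1$ and $A_2$. If $A_1=0$, then $X_2=0$. If $A_1=1$, then $X_2=2/\eta$ with probability $\eta$ and $X_2=-1$ otherwise. The second treatment has no effect, and the first raises the outcome by $1+\eta$ on average.

Robust regression on $A_1$ estimates the difference between the M-locations of the two arms. The three losses have bounded derivatives, so this difference tends to $-1$ as $\eta\to0$. The wrong treatment is chosen although the errors are i.i.d. and both contrasts are constant. An early treatment changes the shape of the outcome distribution, and a robust loss discounts that change along with the error. A misspecified contrast has the same effect at a single stage.

Existing remedies are of three kinds.

- One can change the criterion to a quantile (Linn, Laber and Stefanski, 2017; Wang et al., 2018; Leqi and Kennedy, 2021).
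- One can assume a correct shift or parametric effect model (d'Orsi, Novikov and Steurer, 2021; Athey et al., 2023).
- One can use robust mean estimators (Devroye et al., 2016; Sun, Zhou and Fan, 2020; Zhu et al., 2024; Tajdini et al., 2026). These need a moment of order $\alpha\in(1,2]$ and give the rate $n^{-(\alpha-1)/\alpha}$.

The closest result is the noisy location estimator of Diakonikolas et al. (2023, Theorem 1.5). It estimates the difference in means of two finite-variance laws observed through a common error that has an atom and may have no moments. Its sample size is exponential in the inverse accuracy.

This paper keeps the mean criterion, assumes no moment of the error, and obtains optimal rates at any fixed number of stages. First, we construct a bounded transformation of the outcome that nearly preserves all treatment contrasts. Second, we show that A-learning and value search applied to it are minimax optimal. Third, we establish Wald inference and the exact efficiency bound. Finally, we find the minimax regret when the error may depend on the covariates, which is polynomially worse.

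Two ingredients are classical. Cancelling a common error through characteristic functions goes back at least to Kotlarski (1967). For linear functionals under a known error law, see Butucea and Comte (2009) and Pensky (2017). Our differentiation rule is a smoothed relative of the interpolation formula of Riesz (1914).

Section 2 gives the model and the method. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 New Estimation Framework: Transforming the Outcome

### 2.1 Basic Notations and Assumptions

At stage $k=1,\dots,K$, covariates $X_k$ are recorded and a treatment $A_k\in\{0,1\}$ is given. Put $H_k=(X_1,A_1,\dots,X_k)$ and $H=(H_K,A_K)$. We observe $n$ independent copies of $(H,Y)$, with empirical measure $\mathbb P_n$. A regime $g=(g_1,\dots,g_K)$ assigns $g_k(H_k)$ at stage $k$. Its potential outcome is
$$Y^*(g)=U^*(g)+\epsilon .$$
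We call $U^*(g)$ the signal and assume the following.

- **(C1) Consistency.** The observed variables are the potential variables under the treatments received. We write $Y=U+\epsilon$.
- **(C2) Sequential randomization.** Given $H_k$, the treatment $A_k$ is independent of $\epsilon$ and of all potential covariates and signals. The propensity $\pi_k=P(A_k=1\mid H_k)$ is known and lies in $[\pi_0,1-\pi_0]$, where $\pi_0>0$.
- **(C3) Independent error.** $\epsilon$ is independent of $(H,U)$.

The signal may contain an arbitrary function of $H$, together with lighter-tailed noise that depends on covariates and treatments. The value of $g$ is $V(g)=EU^*(g)$. Then $V(g)-V(g')=E\{Y^*(g)-Y^*(g')\}$, even if neither outcome has a mean. When $K=1$ and $U$ is a function of $H$, $V$ equals each quantile value function of Xiao, Zhang and Lu (2016) up to an additive constant.

The tails are described by two functions.

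- **(A1)** $E\Phi(|U|)\le2$. Here $\Phi=e^\Lambda$, where $\Lambda$ is concave and increasing with $\Lambda(0)=0$ and $\Lambda(1)\ge1$. Also $\Phi(y)\ge y^2$, and $\Phi(y)/y$ is nondecreasing for $y\ge1$.
- **(A2)** $E\min(\epsilon^2,R^2)\le v(R)$ for all $R\ge1$. Here $v$ is nondecreasing, $v(1)=1$, and $v(R)/R^2$ is nonincreasing with limit zero.

The main examples in (A1) are $\Phi(y)=e^y$ and $\Phi(y)=(1+y)^q$ with $q\ge2$. The constant 2 fixes the unit of measurement. Condition (A2) excludes no error law, since one can take $v(R)=\max\{1,E\min(\epsilon^2,R^2)\}$. Tails of order $y^{-\alpha}$ with $0<\alpha<2$ give $v(R)\asymp R^{2-\alpha}$. Let $\mathcal P(\Phi,v)$ be the class of laws satisfying (C1)–(C3), (A1) and (A2).

### 2.2 Existing Learning Methods: Value Search and A-learning

Value search needs no model for the contrasts. It uses the weights
$$W_g=\prod_{k=1}^K\frac{1\{A_k=g_k(H_k)\}}{A_k\pi_k+(1-A_k)(1-\pi_k)},$$
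which satisfy $EW_g=1$ and $\operatorname{Cov}(W_g,U)=V(g)-EU$. The regret over a class $\mathcal G$ is $\operatorname{Reg}(g)=\sup_{g'\in\mathcal G}V(g')-V(g)$.

- **(B1)** $\mathcal G$ is countable. For each $k$, the sets $\{g_k=1\}$ have VC dimension at most $d$, where $1\le d\le n$.

For A-learning, let $Q_K=E(U\mid H)$ and $Q_k(H_k,A_k)=E\{\max_aQ_{k+1}(H_{k+1},a)\mid H_k,A_k\}$. The optimal regime treats when the contrast $C_k=Q_k(H_k,1)-Q_k(H_k,0)$ is positive. Let $\tilde H_k$ be a bounded vector of features of $H_k$, and put $W_k=(A_k-\pi_k)\tilde H_k$.

- **(B2)** $C_k=\tilde H_k^\top\beta_k^0$ with $\|\beta_k^0\|\le B$, and the eigenvalues of $J_k=EW_kW_k^\top$ are at least $\lambda_0>0$.

Define
$$e_k(\beta)=\sum_{j>k}\{(\tilde H_j^\top\beta_j)_+-A_j\tilde H_j^\top\beta_j\}-W_k^\top\beta_k .$$
At $\beta^0$ the $j$th summand is $\max_aQ_j(H_j,a)-Q_j(H_j,A_j)$. Backward induction gives $E\{U+e_k(\beta^0)\mid H_k,A_k\}=Q_k-W_k^\top\beta_k^0$, which does not depend on $A_k$. Hence
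$$E[W_k\{U+e_k(\beta^0)\}]=0. \tag{1}$$

Both methods therefore need the outcome only to estimate $\theta(W)=\operatorname{Cov}(W,U)$ for bounded weights $W$. Winsorizing at level $R$ is a costly way to do so. With Cauchy errors and a nonzero constant treatment effect, it has bias of order $1/R$ and variance of order $R/n$, and so gives at best $n^{-1/3}$.

### 2.3 New Proposal: A Linearizing Transformation

Let $\phi,\phi_U,\phi_\epsilon$ be the characteristic functions of $Y,U,\epsilon$. Put $\bar W=W-EW$, $c(t)=E\bar We^{itY}$ and $\gamma(t)=E\bar We^{itU}$. By (C3), $c=\phi_\epsilon\gamma$ and $\phi=\phi_\epsilon\phi_U$. Near zero, therefore,
$$c/\phi=\gamma/\phi_U,\qquad \theta(W)=\operatorname{Im}\,(c/\phi)'(0).$$
The function $\phi$ need not be differentiable, but the ratio is as smooth as the signal allows. It can be differentiated by a rule of high order.

Fix an odd, smooth, compactly supported $\omega$ with $\omega(u)=u$ on $[-1,1]$ and $0\le\omega(u)/u\le1$. Let $b$ be the rapidly decreasing function with $\omega(u)=\int_0^\infty b(s)\sin(su)\,ds$. For $h,S>0$ define
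$$t_s=h\sin\frac{s}{hS},\qquad \mathcal Df=S\int_0^\infty b(s)\operatorname{Im}f(t_s)\,ds .$$
Note that $|t_s|\le\min(h,s/S)$. The bandwidth $h$ is chosen to satisfy

- **(A3)** $h\le1/16$, and $|\phi(t)|\ge1/2$ for $|t|\le h$.

A rough bound on the spread of the observed outcome is enough, since the second condition holds if $P\{|Y-y_0|>1/(4h)\}\le1/8$ for some $y_0$. It holds throughout $\mathcal P(\Phi,v)$ once $12h\sqrt{v(1/h)}\le1$, which is true for small $h$.

Let $\hat\phi(t)=\mathbb P_ne^{itY}$. Put $\hat\iota=1/\hat\phi$ where $|\hat\phi|\ge1/4$, and $\hat\iota=0$ elsewhere. For a tuning parameter $R\ge1$, take $S=2\Lambda(1)R/h$ and define
$$\hat\psi(y)=\mathcal D\{e^{ity}\hat\iota(t)\},\qquad \psi(y)=\mathcal D\{e^{ity}/\phi(t)\}.$$
We replace each $Y_i$ by $\hat\psi(Y_i)$ and proceed as usual:
$$\hat g\in\operatorname*{argmax}_{g\in\mathcal G}\mathbb P_nW_g\hat\psi(Y),\qquad 
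\hat\beta_k\in\operatorname*{argmin}_{\|\beta_k\|\le B}\mathbb P_n\{\hat\psi(Y)+e_k(\beta_k,\hat\beta_{k+1},\dots,\hat\beta_K)\}^2,$$
for $k=K,\dots,1$. No sample splitting is needed.

## 3 Asymptotic Properties

Unless stated otherwise, constants $C$ and $c$ depend only on $\Phi,h,\omega,K,\pi_0$ and the bounds in (B2).

### 3.1 Accuracy of the Transformation

**Theorem 1.** *Under (C3) and (A1)–(A3), for every $R\ge1$,*

*(a) $E\|\hat\psi-\psi\|_\infty\le C\sqrt{v(R)/n}$;*

*(b) $\|\psi\|_\infty\le CR$, $E\psi(Y)=0$ and $E\psi(Y)^2\le Cv(R)$;*

*(c) $E\big|E\{\psi(Y)\mid H,U\}-(U-EU)\big|\le CR/\Phi(R)$.*

**Remark.** The variance bound is that of truncation at level $R$, but the tail of the error does not appear in the bias. For $\Phi(y)=e^y$ and $R=\log n$, the transformed outcome is $O(\log n)$ and its bias is $O(\log n/n)$, whatever the error law.

### 3.2 Minimax Rates

Define
$$r(m)=\inf_{R\ge1}\Big\{\frac R{\Phi(R)}+\sqrt{\frac{v(R)}m}\Big\}.$$

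**Theorem 2.** *(a) Assume (C1)–(C3) and (A1)–(A3). Under (B1) and (B2) respectively,*
$$E\operatorname{Reg}(\hat g)\le C\Big\{\frac R{\Phi(R)}+\sqrt{\frac{d\,v(R)}n}\Big\},\qquad 
E\|\hat\beta-\beta^0\|\le C\Big\{\frac R{\Phi(R)}+\sqrt{\frac{v(R)}n}\Big\}.$$

*(b) If the first-stage rules of $\mathcal G$ shatter $d\le n$ points, every procedure has maximal expected regret at least $c\,r(n/d)$ over $\mathcal P(\Phi,v)$. If $\tilde H_1$ contains an intercept, every estimator of $\beta^0$ has maximal expected error at least $c\,r(n)$ over the laws in $\mathcal P(\Phi,v)$ that satisfy (B2).*

*(c) Let $f(y)\asymp(1+|y|)^{-1-\alpha}$ be a density, with $0<\alpha<2$. The bounds in (b), with $v(R)=R^{2-\alpha}$ and $c$ depending on $f$, hold even if $\epsilon$ is known to have density $f$.*

Thus the minimax regret is of order $r(n/d)$ and the minimax estimation error is of order $r(n)$. Table 1 lists the main cases.

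*Table 1: Minimax rates as $m\to\infty$, where $m=n/d$ for regret. The last column is from Theorem 5.*

| Error | $\Phi(y)=e^y$ | $\Phi(y)=(1+y)^q$ | Bounded signal, without (C3) |
|---|---|---|---|
| Bounded $v$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| Tail index $\alpha\in(0,2)$ | $(\log m)^{1-\alpha/2}m^{-1/2}$ | $m^{-(q-1)/(2q-\alpha)}$ | $m^{-\alpha/(2+\alpha)}$ |
| Cauchy tails | $\sqrt{\log m/m}$ | $m^{-(q-1)/(2q-1)}$ | $m^{-1/3}$ |
| Any $v$ | $o(m^{-1/2}\log m)$ | $o(m^{-(q-1)/(2q)})$ | $o(1)$ |

**Remarks.**

1. For $\Phi(y)=e^y$ and $m\ge3$, we have $r(m)\asymp\sqrt{v(\log m)/m}$. The choice $R=\log m$ is rate optimal for all $v$ at once, so the tail index need not be known.
2. For $q=2$ and any fixed error law, accuracy $\eta$ needs $O(\eta^{-4})$ observations. The bound of Diakonikolas et al. (2023) is exponential in $1/\eta$. Theirs is uniform over laws with an atom of given mass, whereas our constant depends on $h$.
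3. If $K\ge2$ and $X_2$ may contain an extra continuous coordinate, the lower bounds persist when $U$ must be a function of $H$. They therefore apply to ordinary regression with i.i.d. errors.

### 3.3 Asymptotic Normality

Let $\xi(\beta;\psi)$ stack the vectors $W_k\{\psi(Y)+e_k(\beta)\}$. Let $\Gamma$ be block upper triangular, with diagonal blocks $J_k$ and
$$\Gamma_{kj}=E\big[W_k\big(A_j-1\{\tilde H_j^\top\beta_j^0>0\}\big)\tilde H_j^\top\big],\qquad j>k .$$
Let $\hat\Gamma$ be its empirical version at $\hat\beta$, and let $\hat\Sigma=\mathbb P_n\,\xi(\hat\beta;\hat\psi)\xi(\hat\beta;\hat\psi)^\top$.

**Theorem 3.** *Fix a law satisfying (C1)–(C3), (A1)–(A3) and (B2), with $\Phi(y)=e^y$, and take $R=\log n$. Suppose that $\epsilon$ is not constant, that $\|\beta_k^0\|<B$ for all $k$, and that $P(C_k=0)=0$ for $k\ge2$. Then*
$$\sqrt n\,\hat\Sigma^{-1/2}\hat\Gamma(\hat\beta-\beta^0)\xrightarrow{d}N(0,I).$$
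*If $E\epsilon^2<\infty$, then also $\psi(Y)\to Y-EY$ in $L_2$.*

**Remark.** The usual sandwich formula applies as if the transformed outcomes were the data. When the variance is finite, the limit law is that of A-learning with the centered outcome, so the protection costs nothing to first order.

### 3.4 Asymptotic Efficiency: Power-Law Errors

We now find the exact risk under the following condition.

- **(D)** $\epsilon$ has a positive continuous density $f$, with $|y|^{1+\alpha}f(y)\to c_\pm\in(0,\infty)$ as $y\to\pm\infty$ for some $0<\alpha<2$. Moreover $|\phi_\epsilon(t)|\ge c_0e^{-C_0t^2}$ for some $c_0,C_0>0$.

This covers Student laws with fewer than two degrees of freedom and all non-Gaussian stable laws that are not totally skewed. Put
$$L=\tfrac12\log n,\qquad \sigma_n^2=E[\epsilon^2 1\{|\epsilon|\le L\}]\sim\frac{c_++c_-}{2-\alpha}L^{2-\alpha}.$$

The efficient estimator uses a growing bandwidth, on which $\phi$ may vanish, so we avoid dividing by it. In the definition of $\mathcal D$ take, for large $n$,
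$$h=\log\log\log n,\qquad S=(1+1/h)L,\qquad \omega(u)=u\,\omega_0\{h(|u|-1)\}.$$
Here $\omega_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define the seminorm
$$\|F\|_*=S\int_0^\infty(1+s)|b(s)||F(t_s)|\,ds .$$

Let $|W|\le w$ and $\hat c(t)=\mathbb P_n(W-\mathbb P_nW)e^{itY}$. Consider pairs consisting of a probability measure $G$ with $\int e^{|u|}dG\le2$ and a signed measure $\nu$ of total mass zero with $\int e^{|u|}d|\nu|\le4w$. Choose a pair $(\tilde G,\tilde\nu)$ whose Fourier transforms $(\tilde\phi,\tilde\gamma)$ minimize $\|\hat c\tilde\phi-\hat\phi\tilde\gamma\|_*$ to within $1/n$. This is a convex problem, and the choice can be made measurably from a countable dense set. Define the one-step estimator
$$\check\theta=\int u\,d\tilde\nu+\mathcal D(\hat c\tilde\phi-\hat\phi\tilde\gamma).$$

**Theorem 4.** *Fix the law of $H$, a bounded function $W$ of $H$ with positive variance, and an error law satisfying (D). Let the supremum run over all conditional laws of $U$ given $H$ with $Ee^{|U|}\le2$, under (C3). Then*
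$$\inf_{\hat\theta}\sup E\{\hat\theta-\theta(W)\}^2=\{1+o(1)\}\operatorname{Var}(W)\,\frac{\sigma_n^2}{n}.$$
*The infimum allows knowledge of $f$ and of the law of $H$. The estimator $\check\theta$ uses neither and attains the bound.*

**Remarks.**

1. With $W=W_g-W_{g'}$, this is the efficiency bound for comparing two dynamic regimes. For the treatment effect in a balanced trial, $W=2(2A_1-1)$. Standard Cauchy errors then give $\{4/\pi+o(1)\}\log n/n$.
2. The bound is the asymptotic risk of an oracle who sees every $\epsilon_i$, removes those with $|\epsilon_i|>\frac12\log n$ from the outcomes, and computes the sample covariance with $W$.

### 3.5 Errors That Depend on the Covariates

Condition (C2) already implies $\epsilon\perp A_k\mid H_k$, the multi-stage form of the assumption of Xiao, Zhang and Lu (2016). The next result shows what can be achieved with that alone.

**Theorem 5.** *Consider all laws satisfying (C1), (C2) and (A2), with all potential signals in $[-1,1]$. Assume (B1), with first-stage rules that shatter $d$ points. The minimax regret is of order*
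$$\inf_{R\ge1}\Big\{\frac{v(R)}{R^2}+\sqrt{\frac{d\,v(R)}n}\Big\}.$$
*It is attained by $\hat g$ with a fixed $h$ satisfying (A3), $S=2R/h$, and $R$ near the optimum.*

## 4 Discussion

Treatment contrasts do not depend on the location of a common error, so they can be estimated far more accurately than the mean outcome. Robust losses exploit this when the arms differ by a shift. The transformation $\hat\psi$ exploits it when they differ by any light-tailed signal, which is what several stages require. Without independence the same procedure remains consistent, but Theorem 5 shows that a polynomial loss is then unavoidable for tail index $\alpha<2$.

The tuning uses a bound on the tail of the signal, and we have not studied adaptation to it. Our upper bounds cover bounded signals, but the lower bounds in Theorems 2 and 4 use the full tail allowed by (A1). The remainder in Theorem 4 vanishes slowly. We report no numerical results, and finite-sample tuning remains to be studied.

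## Appendix A: Proof of Asymptotic Properties

We use three standard facts.

- **(F1)** Under (B1), $E\sup_g|(\mathbb P_n-P)W_gZ|\le C\sqrt{d/n}\,\|Z\|_2$ for every square-integrable $Z$. This follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996), since $|W_g-W_{g'}|\le\pi_0^{-K}\sum_k|g_k-g_k'|$.
- **(F2)** Let laws be indexed by $\sigma\in\{\pm1\}^d$, with squared Hellinger distance at most $1/n$ between neighbors. From $n$ observations, every estimator of a uniformly drawn $\sigma$ makes at least $d/16$ errors on average (Assouad's lemma; Tsybakov, 2009, Section 2.7).
- **(F3)** In a smooth model indexed by $|a|\le a_0$, with Fisher information at most $I$, every estimator of $a$ has maximal mean squared error at least $(nI+\pi^2/a_0^2)^{-1}$ (the van Trees inequality; Gill and Levit, 1995).

**Lemma 1.** *Let $0<\kappa\le1$. Let $F$ be continuous and bounded by $M$ on the rectangle $|\operatorname{Re}z|\le h\cosh\kappa$, $|\operatorname{Im}z|\le h\sinh\kappa$, and analytic inside it. Suppose $F(-t)=\overline{F(t)}$ for real $t$. Then*
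$$|\mathcal DF-\operatorname{Im}F'(0)|\le\frac{8M(1+hS)}{h\kappa^2}\,e^{-\kappa hS}.$$

*Proof.* Put $N=hS$. The periodic function $F(h\sin x)=\sum_ja_je^{ijx}$ is analytic and bounded by $M$ for $|\operatorname{Im}x|<\kappa$. Hence $|a_j|\le Me^{-\kappa|j|}$. The symmetry of $F$ makes the $a_j$ real, so
$$\mathcal DF=h^{-1}\sum_ja_jN\omega(j/N),\qquad \operatorname{Im}F'(0)=h^{-1}\sum_jja_j .$$
The terms with $|j|\le N$ agree, and $|N\omega(j/N)-j|\le|j|$ for all $j$. Finally,
$$\sum_{j>N}je^{-\kappa j}\le(N+1)e^{-\kappa N}(1-e^{-\kappa})^{-2}\le4(N+1)\kappa^{-2}e^{-\kappa N}.\qquad\square$$

**Lemma 2.** *Assume $EU^2\le2$, (A2) and $S\ge1$. Put $Z_t=e^{itY}-1$. Then*
$$\|Z_{t_s}\|_2\le3(2+s)\sqrt{v(S)}/S,\qquad \|\hat\phi(t)-\phi(t)\|_2\le\|Z_t\|_2/\sqrt n .$$
*For $|t|\le h\le1$ we have $|\phi(t)-1|\le6h\sqrt{v(1/h)}$. Wherever $|\phi|\ge1/2$, we have $|\hat\iota-1/\phi|\le8|\hat\phi-\phi|$.*

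*Proof.* For $x\ge1$, $\|\min(|Y|,x)\|_2\le\sqrt2+\sqrt{v(x)}\le3\sqrt{v(x)}$. Combine this with $|Z_{t_s}|\le(2+s)\min(|Y|,S)/S$, and with $|Z_t|\le2h\min(|Y|,1/h)$ for $|t|\le h$. The bound for $\hat\phi$ is the variance of a sample mean.

For the last claim, if $|\hat\phi|\ge1/4$ then $|\hat\phi\phi|\ge1/8$. Otherwise $|\hat\phi-\phi|\ge1/4$ and $|1/\phi|\le2$. $\square$

### Proof of Theorem 1

Since $S/R$ is constant, $v(S)\le Cv(R)$. Part (a) follows from Lemma 2 and
$$\|\hat\psi-\psi\|_\infty\le8S\int|b(s)|\,|\hat\phi-\phi|(t_s)\,ds .$$

For (b), $|\psi|\le2S\int|b|$. Since $\mathcal D1=0$, we have $\psi(Y)=\mathcal D\{(Z_t-EZ_t)/\phi\}$. This has mean zero, and Minkowski's inequality with Lemma 2 bounds its $L_2$ norm by $C\sqrt{v(S)}$. Neither (a) nor (b) uses (C3).

For (c), let $W$ be any function of $(H,U)$ with $|W|\le1$. By (C3), $EW\psi(Y)=\mathcal D(\gamma/\phi_U)$. It suffices to prove
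$$|\mathcal D(\gamma/\phi_U)-E\bar WU|\le CR/\Phi(R), \tag{2}$$
and then to take for $W$ the sign of the difference in (c).

Let $U_R=U1\{|U|\le R\}$, and define $\phi_R,\gamma_R$ as $\phi_U,\gamma$ with $U_R$ in place of $U$. By (A1), $E|U-U_R|\le2R/\Phi(R)$. For real $|t|\le h$, both $|\phi_U|$ and $|\phi_R|$ are at least $1/2$. Therefore
$$|\gamma/\phi_U-\gamma_R/\phi_R|(t)\le C|t|\,E|U-U_R| .$$
Since $S|t_s|\le s$, replacing $U$ by $U_R$ changes each term of (2) by at most $CR/\Phi(R)$.

Take $\kappa=\Lambda(R)/\{\Lambda(1)R\}$, which lies in $[1/R,1]$. On the rectangle of Lemma 1, $|\operatorname{Re}z|\le1/8$ and $|\operatorname{Im}z|\le\Lambda(R)/(8R)$. Concavity gives $\Lambda(R)|U_R|/R\le\Lambda(|U|)$. By Jensen's inequality, $Ee^{|\operatorname{Im}z||U_R|}\le2^{1/8}$. Consequently
$$|\phi_R(z)-1|\le\sqrt2/8+2^{1/8}-1<1/2 .$$
Thus $\gamma_R/\phi_R$ is analytic and bounded by an absolute constant on the rectangle. Its derivative at zero is $iE\bar WU_R$. As $\kappa hS=2\Lambda(R)$, Lemma 1 bounds the remaining error by $CR^3/\Phi(R)^2\le CR/\Phi(R)$. $\square$

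### Proof of Theorem 2

*(a)* By Theorem 1(c),
$$\sup_g|\mathbb P_nW_g\hat\psi(Y)-V(g)+EU|\le C\|\hat\psi-\psi\|_\infty+\sup_g|(\mathbb P_n-P)W_g\psi(Y)|+\frac{CR}{\Phi(R)} .$$
The regret is at most twice the left side. Theorem 1(a,b) and (F1) give the first bound.

Put $\Delta_k=\hat\beta_k-\beta_k^0$. Optimality over the ball gives $\Delta_k^\top\mathbb P_nW_k\{\hat\psi(Y)+e_k(\hat\beta)\}\ge0$. Since $e_k$ is Lipschitz,
$$\lambda_0\|\Delta_k\|\le\|\mathbb P_nW_k\{\hat\psi(Y)+e_k(\beta^0)\}\|+2B\|\mathbb P_nW_kW_k^\top-J_k\|+C\sum_{j>k}\|\Delta_j\| .$$
By (1), $EW_k=0$ and Theorem 1, the first term has expectation at most $C\{R/\Phi(R)+\sqrt{v(R)/n}\}$. The second has expectation $O(n^{-1/2})$. Backward induction gives the second bound.

*(b), (c)* Let $m=n/d$, with $d=1$ for the coefficients. By continuity there is $R\ge1$ with
$$R/\Phi(R)=\sqrt{v(R)/m}\,/\,\Phi(1).$$
For this $R$, $r(m)\le CR/\Phi(R)$. We first find an error density $f$ and a law $G^+$ on $[R/2,R]$, with reflection $G^-$, such that
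$$G^\pm*f\le C\{R^2/v(R)\}f. \tag{3}$$

For (b), put $p=v(R)/(16R^2)$ and $\epsilon=RJ+\zeta/2$. Here $P(J=j)\propto p^{|j|}$ on the integers, and $\zeta$ is an independent standard normal variable. Since $P(J\ne0)\le2p$ and $EJ^2\le4p$,
$$E\min(R^2J^2,x^2)\le4p\min(R,x)^2\le v(x)/4,\qquad x\ge1 .$$
The triangle inequality in $L_2$ gives (A2). Also $f(y\pm R)\le f(y)/p$, so (3) holds with $G^+=\delta_R$.

For (c), let $G^+$ be uniform on $[R/2,R]$. If $|y|\le2R$, then $(G^\pm*f)(y)\le2/R\le CR^\alpha f(y)$. If $|y|>2R$, then $(G^\pm*f)(y)\le Cf(y)$. This is (3).

Now let $G_\pm=(1-\eta)\delta_0+\eta G^\pm$, with $\eta=c_1/\Phi(R)$ and $c_1\le1$ small. These laws satisfy (A1). Their means are $\pm\Delta$, with $\Delta\ge\eta R/2\ge c\,r(m)$. By (3),
$$\chi^2(G_\pm*f\,\|\,f)\le C\eta^2R^2/v(R)\le Cc_1^2/m .$$
For small $c_1$, the squared Hellinger distance between $G_+*f$ and $G_-*f$ is therefore at most $1/m$.

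Let $X_1$ be uniform on shattered points $x_1,\dots,x_d$. Put $U=A_1U^\circ$, where, given $X_1=x_j$, $U^\circ$ has law $G_{\sigma_j}$ independently of all else. Neighboring sign vectors give squared Hellinger distance at most $1/(md)=1/n$. The regret is $\Delta/d$ times the number of wrong first-stage decisions, so (F2) gives the regret bound.

For the coefficients, take any law of $H$ satisfying the eigenvalue condition, and let $U^\circ\sim G_\pm$ be independent of $H$. Then $C_1=\pm\Delta$ and the other contrasts vanish, so (B2) holds for small $c_1$. Apply (F2) with $d=1$. $\square$

*Proof of Remark 3.* We use a random partition, as in Robins and Ritov (1997). Let $X_2$ contain an independent uniform coordinate $T$. On $X_1=x_j$, let $U^\circ$ be the quantile function of $G_{\sigma_j}$ evaluated at the fractional part of $MT+o_{\lfloor MT\rfloor}$. For any offsets $o_0,\dots,o_{M-1}$, the law of $U^\circ$ given $X_1$ is unchanged, as are the values and contrasts.

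Draw the offsets independently and uniformly on $[0,1]$. Unless two observations share the value of $\lfloor MT\rfloor$, the data have the same law as before. That event has probability at most $n^2/M$. Let $M\to\infty$. $\square$

### Proof of Theorem 3

Constants here may depend on the fixed law. Let $W$ stack $W_1,\dots,W_K$. These are martingale differences, so $EW=0$ and $EWW^\top$ is positive definite.

*Step 1: estimating $\phi$ is negligible.* We have
$$\mathbb P_nW(\hat\psi-\psi)(Y)=\mathcal D\{(\mathbb P_nWe^{itY})(\hat\iota-1/\phi)\}.$$
By (C3), $\|EWe^{itY}\|\le\|EW(e^{itU}-1)\|\le C|t|$. Thus $\mathbb P_nWe^{it_sY}$ has $L_2$ norm at most $C(s/S+n^{-1/2})$. By Cauchy–Schwarz and Lemma 2, the expected norm of the display is at most
$$C(S^{-1}+n^{-1/2})\sqrt{v(S)/n}=o(n^{-1/2}),$$
because $v(S)/S^2\to0$.

*Step 2: the covariance is well conditioned.* Differentiating gives
$$\psi'(y)=\int b(s)\,St_s\operatorname{Re}\{e^{it_sy}/\phi(t_s)\}\,ds. \tag{4}$$
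Hence $|\psi'|\le C$. By dominated convergence $\psi'(y)\to\int sb(s)\,ds=\omega'(0)=1$, so $\psi(y)-\psi(y')\to y-y'$.

Put $\tau_n^2(u)=\operatorname{Var}\psi(u+\epsilon)$ and $a_n=1+\tau_n^2(0)$. The Lipschitz bound gives $\tau_n(u)\ge\tau_n(0)-C|u|$. With $\epsilon'$ an independent copy of $\epsilon$, Fatou's lemma gives $\liminf\tau_n^2(u)\ge\frac12E(\epsilon-\epsilon')^2>0$. Together these show that $\liminf\tau_n^2(u)/a_n>0$ for every $u$.

Let $\xi_n=\xi(\beta^0;\psi)$ and $\Sigma_n=\operatorname{Var}\xi_n$. Conditioning on $(H,U)$ gives $x^\top\Sigma_nx\ge E\{(x^\top W)^2\tau_n^2(U)\}$. Fatou's lemma, applied along convergent sequences of unit vectors, yields $\lambda_{\min}(\Sigma_n)\ge ca_n$ for large $n$. Since $E\psi(Y)=0$, we have $\|\psi(Y)\|_2\le\tau_n(0)+C$, and so $\lambda_{\max}(\Sigma_n)\le Ca_n$.

By (1) and Theorem 1, $E\xi_n=O(\log n/n)$ and $\|\xi_n\|\le C\log n$. Lindeberg's theorem gives $\sqrt n\,\Sigma_n^{-1/2}\mathbb P_n\xi_n\xrightarrow{d}N(0,I)$.

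*Step 3: linearization.* By Theorem 2, $\Delta=\hat\beta-\beta^0=O_p(n^{-1/2}\log n)$. With probability tending to one the constraints are inactive, so $\mathbb P_n\xi(\hat\beta;\hat\psi)=0$. Use
$$|(x+y)_+-x_+-y1\{x>0\}|\le|y|1\{|x|\le|y|\}$$
and $\mathbb P_n1\{|C_k|\le C\|\Delta\|\}\to0$ in probability for $k\ge2$. These give $\hat\Gamma\to\Gamma$ in probability and, with Step 1,
$$\Gamma\Delta+o_p(\|\Delta\|)=\mathbb P_n\xi_n+o_p(n^{-1/2}).$$
As $\Gamma$ is invertible, $\Delta=O_p(\sqrt{a_n/n})$. By Step 2, the remainders vanish after multiplication by $\sqrt n\,\Sigma_n^{-1/2}$. Theorem 1(a,b) also gives $\hat\Sigma-\Sigma_n=O_p(n^{-1/2}\log^2n)$. The normal limit follows.

If $E\epsilon^2<\infty$, then $|\psi(Y)-\psi(0)|\le C|Y|$ and dominated convergence give $\psi(Y)-\psi(0)\to Y$ in $L_2$. Centering proves the last claim. $\square$

### Proof of Theorem 4

Constants here may depend on $f$ and $W$, but not on the conditional law of $U$. We take $v(x)\asymp x^{2-\alpha}$.

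*Upper bound.* Five integrations by parts give $\int(1+s)^3|b(s)|\,ds\le Ch^5$. Note that $h^5e^{C_0h^2}=S^{o(1)}$.

For any $Z\in L_2$, put $\bar Z=Z-EZ$. The error of the sample covariance of $W$ and $Z$ is
$$\mathcal E(Z)=(\mathbb P_n-P)\bar W\bar Z-(\mathbb P_n\bar W)(\mathbb P_n\bar Z),\qquad\|\mathcal E(Z)\|_2\le4w\|Z\|_2/\sqrt n. \tag{5}$$
Let $\Xi=\|\hat c-c\|_*+\|\hat\phi-\phi\|_*+1/n$. By (5) and Lemma 2, $\|\Xi\|_2\le Ch^5\sigma_n/\sqrt n$.

Put $\delta=\gamma\tilde\phi-\phi_U\tilde\gamma$. Then
$$\hat c\tilde\phi-\hat\phi\tilde\gamma=\phi_\epsilon\delta+(\hat c-c)\tilde\phi-(\hat\phi-\phi)\tilde\gamma. \tag{6}$$
The true pair, with transforms $(\phi_U,\gamma)$, is feasible and makes $\delta$ vanish. Its criterion is therefore at most $C\Xi$, and so is that of the chosen pair. By (6), $\|\phi_\epsilon\delta\|_*\le C\Xi$. Condition (D) then gives $\|\delta\|_*\le Ce^{C_0h^2}\Xi$.

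The right side of (6) equals $\delta+(\hat c-c)+\mathrm{rem}$, where
$$\mathrm{rem}=(\phi_\epsilon-1)\delta+(\tilde\phi-1)(\hat c-c)-\tilde\gamma(\hat\phi-\phi).$$
At $t_s$, each of $|\phi_\epsilon-1|$, $|\tilde\phi-1|$ and $|\tilde\gamma|$ is at most $C(1+s)S^{-\alpha/2}$. Hence $|\mathcal D\,\mathrm{rem}|\le CS^{-\alpha/2}e^{C_0h^2}\Xi$, which is $o(\sigma_n/\sqrt n)$ in $L_2$.

The function $\delta$ is continuous and bounded by $16w$ on the strip $|\operatorname{Im}z|\le1$, and analytic inside it. Also $\operatorname{Im}\delta'(0)=\theta(W)-\int u\,d\tilde\nu$. Apply Lemma 1 with $h\sinh\kappa=1$. Since $\kappa h\ge1-1/(6h^2)$, we have $\kappa hS\ge L+L/(2h)$. Thus
$$|\mathcal D\delta-\operatorname{Im}\delta'(0)|\le Ch^2L\,e^{-L/(2h)}n^{-1/2}=o(n^{-1/2}).$$
With $\psi_0(y)=S\int b(s)\sin(t_sy)\,ds$, we have $\mathcal D(\hat c-c)=\mathcal E\{\psi_0(Y)\}$. We have shown that, uniformly over the model,
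$$\|\check\theta-\theta(W)-\mathcal E\{\psi_0(Y)\}\|_2=o(\sigma_n/\sqrt n).$$

The function $\psi_0$ is $Ch^5$-Lipschitz. Since $|t_s-s/S|\le s^3/S^3$,
$$|\psi_0(y)-S\omega(y/S)|\le Ch^5S^{-2}\min(|y|,S^3).$$
For $Z=S\omega(\epsilon/S)$ it follows that
$$\|\psi_0(Y)-Z\|_2\le Ch^5(1+S^{1-3\alpha/2})=o(\sigma_n).$$
By (5) we may replace $\psi_0(Y)$ by $Z$. This variable is independent of $W$, so the two terms of $\mathcal E(Z)$ have second moments $\operatorname{Var}(W)\operatorname{Var}(Z)/n$ and $\operatorname{Var}(W)\operatorname{Var}(Z)/n^2$. Finally,
$$\operatorname{Var}Z\le E[\epsilon^21\{|\epsilon|\le(1+1/h)^2L\}]\sim\sigma_n^2 .$$

*Lower bound.* Fix $\eta\in(0,1)$ and put $R=(1-\eta)L$. Let $\lambda(u)=c_\pm|u|^{-1-\alpha}$ according to the sign of $u$. Fix a nonzero continuous $\rho$ with compact support in $\{0<|u|<1\}$. Define
$$\nu_1(du)=R^{-1-\alpha}\rho(u/R)\,du,\qquad \nu=\nu_1-\nu_1(\mathbb R)\delta_0 .$$
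A change of variables gives
$$R^\alpha\int\frac{(\nu_1*f)^2}f=\int\frac{\{E\rho(u-\epsilon/R)\}^2}{R^{1+\alpha}f(Ru)}\,du\longrightarrow\int\frac{\rho^2}\lambda .$$
Dominated convergence applies because $|E\rho(u-\epsilon/R)|\le C(1+|u|)^{-1-\alpha}$ and $R^{1+\alpha}f(Ru)\ge c(1+|u|)^{-1-\alpha}$. Since $\nu_1(\mathbb R)=O(R^{-\alpha})=o(R^{-\alpha/2})$, the same limit holds with $\nu$ in place of $\nu_1$.

Put $p=e^{-R}/2$. Given $H$, let $U$ have law
$$(1-p)\delta_0+p\,\mathrm{Unif}[-R,R]+a\bar W\nu,\qquad|a|\le a_0=c_1p .$$
For small $c_1$ depending on $\rho$ and $w$, this is a probability law with mass at most $2p$ away from zero. Hence $Ee^{|U|}\le2$, and the conditional density of $Y$ is at least $(1-2p)f$. The Fisher information and the target satisfy
$$I\le\{1+o(1)\}\operatorname{Var}(W)R^{-\alpha}\int\rho^2/\lambda,\qquad \theta(W)=a\operatorname{Var}(W)R^{1-\alpha}\int u\rho(u)\,du .$$
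Moreover $a_0^{-2}=O(n^{1-\eta})=o(nR^{-\alpha})$. By (F3), the minimax risk is at least
$$\{1+o(1)\}\frac{\operatorname{Var}(W)R^{2-\alpha}}n\cdot\frac{(\int u\rho)^2}{\int\rho^2/\lambda}.$$
Take $\rho(u)$ to be $u\lambda(u)$ times a continuous cutoff increasing to $1\{0<|u|<1\}$. The last ratio tends to $(c_++c_-)/(2-\alpha)$. Letting $\eta\to0$ completes the proof. $\square$

### Proof of Theorem 5

Theorem 1(a,b) still holds, so the upper bound needs only a new bias estimate. Since $hS\ge1$,
$$\int b(s)St_s\,ds=hS\,\omega\{1/(hS)\}=1 .$$
Put $z=e^{ity}-1$. Using $\operatorname{Re}z=-|z|^2/2$ and $\operatorname{Re}Z_t=-|Z_t|^2/2$, we obtain
$$\Big|\operatorname{Re}\frac{e^{ity}}{\phi(t)}-1\Big|=\frac{|\operatorname{Re}\{(z-EZ_t)(1+\overline{EZ_t})\}|}{|\phi(t)|^2}\le8(|z|^2+E|Z_t|^2).$$
For $t=t_s$ and $y=\epsilon+u$ with $|u|\le1$, we have $|z|\le(2+s)\min(|\epsilon|+1,S)/S$. By (4) and Lemma 2,
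$$E\sup_{|u|\le1}|\psi'(\epsilon+u)-1|\le Cv(R)/R^2 .$$
By (C1) and (C2), uniformly in $g$,
$$EW_g\psi(Y)=E\psi\{U^*(g)+\epsilon\}=E\psi(\epsilon)+V(g)+O\{v(R)/R^2\}.$$
The constant $E\psi(\epsilon)$ does not affect $\hat g$, so the upper bound follows as in Theorem 2.

For the lower bound, let $m=n/d$ and choose $R\ge1$ with $v(R)/R^4=1/m$. Put $p=v(R)/R^2$, so that the asserted rate is at most $2p$. Let $T\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim N(0,1)$ be independent. In the construction for Theorem 2(b), use $U^\circ=\sigma_jT$ and $\epsilon=TR\zeta$.

Then $E\min(\epsilon^2,x^2)\le p\min(R,x)^2\le v(x)$ for $x\ge1$, and the contrasts are $\pm p$. The two outcome laws have squared Hellinger distance at most $p/R^2=1/m$, even if $T$ is observed as a later covariate. By (F2), the minimax regret is at least $p/16$. $\square$

## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

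Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15, 69–98.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Diakonikolas, I., Karmalkar, S., Park, J. and Tzamos, C. (2023). First order stochastic optimization with oblivious noise. *NeurIPS*. arXiv:2408.02090.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.

Leqi, L. and Kennedy, E. H. (2021). Median optimal treatment regimes. arXiv:2103.01802.

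Linn, K. A., Laber, E. B. and Stefanski, L. A. (2017). Interactive Q-learning for quantiles. *J. Amer. Statist. Assoc.* 112.

Lu, W., Zhang, H. H. and Zeng, D. (2013). Variable selection for optimal treatment decision. *Stat. Methods Med. Res.* 22.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45, 1516–1541.

Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.* 23.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*. Springer.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

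Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. *J. Amer. Statist. Assoc.* 113.

Xiao, W., Zhang, H. H. and Lu, W. (2016). Robust regression for optimal individualized treatment rules. arXiv:1604.03648.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. *Biometrika* 100.

Zhu, J., Wan, R., Qi, Z., Luo, S. and Shi, C. (2024). Robust offline reinforcement learning with heavy-tailed rewards. *AISTATS*.
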